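# What Should a Client Deposit? Fault Tolerant Learning of High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In DiverseFL, each federated client leaves a small sample of its data in the server's enclave before training, and the server uses it to screen that client's later updates. We ask what the client should deposit, and how much protection a deposit of a given size can buy. We study convex generalized linear models with a smooth link $\phi$ and with features and models in the unit ball of $\mathbb R^d$. There are $N$ clients with arbitrarily different data, exact local gradients, and up to $f$ arbitrary faults per round.

In high dimension, $s$ raw examples per client leave a worst-case excess loss of $\Omega(\sqrt f/(N\sqrt s))$, however they are chosen. For least squares, and for every link given by a power series of radius greater than one, we achieve $O(\sqrt f/(Ns))$ with $O(sd)$ deposited bits when $d\ge N$. The faults may know all data and all coins. For $d\gtrsim s\sqrt f$, no deposit and no protocol achieves a better order, even against announced crashes.

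For every smooth link, we characterize the best exponent $\alpha$ in the rate $\sqrt f/(Ns^\alpha)$ as $d\to\infty$. It is the decay exponent of the worst-case singular values of the normalized matrices $[\phi(\langle x_i,\theta_k\rangle)]$. For logistic regression with model norm at most $D$, we have $\alpha=1$ for $D<\pi$, $\frac12<\alpha<1$ for $D>\pi$, and $\alpha=\frac12+\Theta(1/D)$ for large $D$.

## I. Introduction

A federated learning (FL) server cannot tell a faulty client from a client with unusual data. Without further information, every robust aggregation rule therefore has an error floor that grows with heterogeneity [2], [3]. Recent accelerated methods reach this floor faster but cannot remove it [4].

Prakash, Hashemi, Wang, Annavaram and Avestimehr [1] pointed out another resource. A client that may malfunction during training is often reliable before training begins. In their method, DiverseFL, each client uses this opportunity to place a representative sample in a trusted execution environment (TEE) at the server. Its later updates are compared with guiding updates computed on that sample.

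The method performs well in experiments, but its limits were not determined. The convergence bound in [1] contains a heterogeneity term. Moreover, its contraction factor is at least $\sqrt{1-x^2}+x>1$, where $x=\mu/(2L)$ in the notation of that paper.

Trusted data are also used in semi-verified learning [5], FLTrust [6], Bant [7] and the dimension-free method of [8]. There the trusted data are a random sample, and the gradient error bounds in [6]–[8] decay as the inverse square root of its size. The setting of [1] differs in a way that matters. The deposit is prepared by a reliable party that sees the *whole* local dataset, so it need not be a sample.

**Our contributions.** We determine the value of a one-time deposit for convex generalized linear models with a smooth link, bounded features and models, and exact local gradients. Error is measured on the objective of all $N$ clients, including the faulty ones.

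- *Squaring the sampling error.* We propose DepositFL, which adds to the sample a random checksum of the sample's error. Suppose the link is a power series of radius greater than one and $d\ge N$. Then $O(sd)$ bits give excess loss $O(\sqrt f/(Ns))$ for every $f\le N$, with no heterogeneity assumption (Theorem 1).
- *Matching lower bounds.* This rate is optimal up to constants among all deposits and protocols when $d\gtrsim s\sqrt f$. For large $d$, raw examples cannot beat $\sqrt f/(N\sqrt s)$ (Theorem 2).
- *The optimal exponent for every link.* As $d\to\infty$, the best exponent of $s$ is a spectral invariant of the link (Theorem 3). It is the same for omniscient faults as for announced crashes.
- *A threshold for logistic regression.* The exponent always exceeds the sampling exponent $1/2$. It drops below $1$ when the bound on the model norm passes $\pi$ (Theorem 4).

The closest work on deposits is coded federated learning [9], where clients upload random mixtures of their examples once, to compensate for stragglers. Polynomial sufficient statistics [10] need about $d^k$ numbers at degree $k$. Discrepancy coresets [11] have error $O(\sqrt d/s)$, which improves on sampling only when $s\gtrsim d$.

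We use several known tools. They are Maurey's sampling argument [12], one-bit Gaussian measurements [13] and their application to a quantization residual [14], spectral reweighting [15], and the relation between widths and eigenvalues [16]. The use of the Fourier spectrum of the cube for sketching lower bounds comes from [17].

## II. Problem Setup

### A. Federated Learning with Generalized Linear Models

Each of $N\ge2$ clients holds $n$ examples $(x,y)$, with $x\in\mathbb R^d$, $\|x\|\le1$ and $y\in Y$. Let $\Theta$ be the unit ball of $\mathbb R^d$. The goal is to minimize over $\Theta$

$$F=\frac1N\sum_{j=1}^NF_j,\qquad F_j(\theta)=\frac1n\sum_{i=1}^n\big[A(\langle\theta,x_{ji}\rangle)-y_{ji}\langle\theta,x_{ji}\rangle\big].$$

The *excess loss* of $\theta$ is $F(\theta)-\min_\Theta F$.

*Assumption 1.* The function $A$ is convex and infinitely differentiable on a neighborhood of $[-1,1]$. The *link* $\phi=A'$ is not constant on $[-1,1]$. The label set $Y$ is a compact interval whose interior contains $\phi([-1,1])$.

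After shifting the labels, we may take $A(0)=\phi(0)=0$. Put $H=\max_{[-1,1]}\phi'$. Two examples are:

- *Least squares:* $\phi(t)=t$ and $Y=[-2,2]$.
- *Logistic regression with model norm at most $D$:* after rescaling, $\phi(t)=\frac12\tanh(Dt/2)$ and $Y=[-\frac12,\frac12]$.

Constants $c,C>0$ may change between lines. They depend only on $\phi$, $Y$ and any exponents fixed in the statement or proof, and never on $N,f,n,d,s$.

### B. Fault Model

All clients are reliable in the offline phase. In each training round, up to $f$ clients send arbitrary messages, where $1\le f\le N$. The faulty set may change between rounds.

In our upper bounds, the faults know every dataset, every deposit and every coin. In our lower bounds, a fixed set of at most $f$ clients stays silent throughout training, and the server knows this set.

### C. Deposits

In the offline phase, each client sends the TEE one string of at most $B$ bits. It is computed from that client's data and from private or shared coins, which are independent of all data. We write $B=sd$, so that $s$ measures the deposit in feature vectors of constant precision per coordinate.

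Let $\mathcal E(n,d,B)$ be the infimum of the worst-case expected excess loss over all deposit rules and all training protocols. The protocols may use unlimited rounds, communication and computation. The high-dimensional value of a deposit is

$$\mathcal E(s)=\sup_n\ \limsup_{d\to\infty}\ \mathcal E(n,d,sd).$$

## III. The Proposed DepositFL Algorithm

### A. Description of DepositFL

**Step 1: Depositing an approximation and a checksum.** Client $j$ represents its dataset by a vector in a Hilbert space $\mathcal H$ and deposits a coarse approximation of it. For least squares, one can use the averages of $xx^\top$ and $yx$, approximated by the corresponding sample averages. Let $e_j$ be the approximation error, and let $\varepsilon\ge\|e_j\|$ be a public bound.

The shared coins provide independent standard Gaussian linear functionals $G_{j,1},\dots,G_{j,B}$ on $\mathcal H$. The client also deposits the $B$ *checksum* bits

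$$\zeta_{j,l}=\xi_{j,l}\operatorname{sign}G_{j,l}(e_j),$$

where the $\xi_{j,l}$ are independent random signs of mean $\|e_j\|/\varepsilon$. The TEE estimates $\langle e_j,h\rangle$ by

$$\hat e_j(h)=\frac{\varepsilon\sqrt{\pi/2}}{B}\sum_{l=1}^B\zeta_{j,l}G_{j,l}(h).\tag{1}$$

**Step 2: Training on the clients.** The server broadcasts the current model $\theta$. Client $j$ returns $z_j$, which equals $\nabla F_j(\theta)$ unless the client is faulty.

**Step 3: Guiding gradients.** The TEE corrects the coarse approximation by (1) and computes from it a guiding gradient $g_j(\theta)$. The formulas are in Appendices A and B. It sets $r_j=z_j-g_j(\theta)$.

**Step 4: Fault mitigation.** For a threshold $\tau$, the TEE solves the semidefinite program

$$\max_{w\in[0,1]^N}\sum_jw_j\quad\text{subject to}\quad\sum_jw_jr_jr_j^\top\preceq\tau^2I.\tag{2}$$

**Step 5: Aggregation and update.** The TEE forms $\hat g=\frac1N\sum_j(g_j(\theta)+w_jr_j)$ and projects $\theta-\hat g/H$ onto $\Theta$. Training starts at $0$, and the output is the average of the $R$ models produced.

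A rejected client is thus represented by its guiding gradient. The algorithm does not need to know $f$.

### B. Effectiveness of Incoherent Guides

Call the guides *$\tau$-incoherent* if

$$\sum_{j=1}^N\langle u,g_j(\theta)-\nabla F_j(\theta)\rangle^2\le\tau^2\qquad\text{for all }\theta,u\in\Theta.\tag{3}$$

The checksum serves two purposes. It makes each guide more accurate, and it makes the errors of different guides nearly orthogonal. Faulty clients that push in a common direction then violate the constraint in (2).

**Lemma 1.** *If the guides are $\tau$-incoherent, then $\|\hat g-\nabla F(\theta)\|\le3\tau\sqrt f/N$ in every round. The excess loss after $R$ rounds is at most $H/(2R)+6\tau\sqrt f/N$.*

Condition (3) is uniform in $\theta$ and does not involve the faults. For this reason, nothing needs to be hidden from them.

## IV. Performance Guarantees

Assumption 1 is in force in all four theorems, and $s$ is a positive integer.

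### A. Performance of DepositFL

**Theorem 1.** *Suppose that $\phi$ agrees on $[-1,1]$ with a power series at $0$ of radius greater than one, and that $d\ge N$. For every $n$ and $s$, there is a deposit of at most $Csd$ bits whose guides are $(C/s)$-incoherent with probability at least $1-2e^{-d}$. On this event, for every $f$ and every behavior of the faults, the excess loss is at most*

$$\frac H{2R}+\frac{C\sqrt f}{Ns}.$$

*The same holds for a deposit of $s$ raw examples and $sd$ checksum bits.*

By comparison, the OracleSGD benchmark of [1] discards the faulty clients. Its excess loss on $F$ can be of order $f/N$, for instance when only those clients have nonzero features.

### B. Optimality of DepositFL

**Theorem 2.**

*(a) If $d\ge Cs\sqrt f$, then $\mathcal E(n,d,sd)\ge c\sqrt f/(Ns)$ for some $n\le Cs$.*

*(b) Suppose each deposit consists of $s$ of the client's examples, selected by any rule, and $o(d)$ further bits, such as weights. For some $n\le Cs$ and all large $d$, every protocol has worst-case expected excess loss at least $c\sqrt f/(N\sqrt s)$.*

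The excess loss never exceeds $C$, so the failure event in Theorem 1 contributes only $O(e^{-d})$ in expectation. For the links of Theorem 1, with $s\ge C$ and $d\ge\max\{N,Cs\sqrt f\}$, we conclude that

$$\sup_n\mathcal E(n,d,sd)=\Theta\!\left(\frac{\sqrt f}{Ns}\right).$$

### C. General Links

Let $\sigma_m$ be the supremum of the $m$-th largest singular value of

$$M=\frac1{\sqrt{nK}}\big[\phi(\langle a_i,\theta_k\rangle)\big]_{i\le n,\,k\le K},\tag{4}$$

over all finite families $(a_i)$ and $(\theta_k)$ in a Euclidean unit ball of any dimension. Define

$$\alpha=\sup\{a:\sigma_m=O(m^{-a})\}.$$

**Theorem 3.** *We have $\frac12\le\alpha\le1$, and the following hold.*

*(a) Let $a<\alpha$. For all large $s$ and all $d\ge Nn$, there is a deposit of at most $sd$ bits whose guides are $Cs^{-a}$-incoherent with probability at least $1-2e^{-d}$. Hence $\mathcal E(s)\le C\sqrt f/(Ns^a)$.*

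*(b) Let $a>\alpha$. There are arbitrarily large $s$ such that $\mathcal E(s)\ge\sqrt f/(Ns^a)$ for all $N$ and $f$.*

**Theorem 4.** *Every link that is real-analytic on $[-1,1]$ has $\alpha>\frac12$. For logistic regression, $\alpha=1$ if $D<\pi$. If $D>\pi$, then $\alpha<1$ and*

$$\frac12+\frac1{4D}\le\alpha\le\frac12+\frac4D.$$

**Remark 1 (networks).** Consider a loss $\psi(Wx,v;y)$ with a linear first layer, $\|W\|_F\le1$, and finitely many labels. Suppose its gradient in $(Wx,v)$ is globally bounded and Lipschitz, and that $d\ge Nn$. Then the labels and $sd$ checksum bits give gradient error $O(\sqrt f/(N\sqrt s))$ in every round, with probability at least $1-2e^{-d}$. This needs neither convexity nor any raw feature vector. The proof is in Appendix B.

## V. Conclusion

For high-dimensional generalized linear models with a real-analytic link, a representative sample is a polynomially suboptimal deposit. For every smooth link, the best exponent is $\alpha$, and a coarse approximation with a checksum attains it.

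The results have limits. They assume exact local gradients, and the general upper bound needs $d\ge Nn$. The construction in Theorem 1 stores tensors, and we do not claim that the offline phase is computationally efficient. The checksum depends on every local example, so its privacy rests on the TEE. We report no experiments, and we have not found the exact logistic exponent for $D>\pi$.

## Appendix A. Convergence Analysis

**Proof of Lemma 1.** Let $\mathcal F$ be the faulty set and $r_j^\circ=\nabla F_j(\theta)-g_j(\theta)$. By (3), the indicator of the normal clients is feasible in (2). Hence $\sum_j(1-w_j)\le f$. We have

$$N(\hat g-\nabla F(\theta))=\sum_{j\in\mathcal F}w_jr_j-\sum_{j\in\mathcal F}r_j^\circ-\sum_{j\notin\mathcal F}(1-w_j)r_j^\circ.$$

By Cauchy–Schwarz, each sum has inner product at most $\tau\sqrt f$ in absolute value with any unit vector. The first bound uses (2), and the other two use (3). This proves the gradient bound.

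Let $\theta^+$ be the next model and $\theta^*$ a minimizer. Convexity and $H$-smoothness give

$$F(\theta^+)-F(\theta^*)\le\langle\nabla F(\theta),\theta^+-\theta^*\rangle+\tfrac H2\|\theta^+-\theta\|^2.$$

The projection satisfies $\langle\hat g,\theta^+-\theta^*\rangle\le H\langle\theta-\theta^+,\theta^+-\theta^*\rangle$. Therefore

$$F(\theta^+)-F(\theta^*)\le\tfrac H2\big(\|\theta-\theta^*\|^2-\|\theta^+-\theta^*\|^2\big)+2\|\hat g-\nabla F(\theta)\|.$$

Average over the rounds and apply Jensen's inequality. ∎

**Lemma 2.** *Fix $e_1,\dots,e_N$ of norm at most $\varepsilon$. Let $t$ range over a product of at most three Euclidean unit balls, of total dimension $p$. Let $t\mapsto(h_j(t))_j\in\mathcal H^N$ be $\Gamma$-Lipschitz and vanish at $0$. With probability at least $1-2e^{-p}$,*

$$\sup_t\Big|\sum_j\big(\hat e_j(h_j(t))-\langle e_j,h_j(t)\rangle\big)\Big|\le C\Gamma\varepsilon\sqrt{p/B}.$$

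*Proof.* For $e\ne0$ we have $\mathbb E[\operatorname{sign}(G(e))G(h)]=\sqrt{2/\pi}\,\langle e,h\rangle/\|e\|$. So (1) is unbiased, and this is also true when $e_j=0$.

Since $|\zeta G(h)|\le|G(h)|$, each centered summand $\zeta G(h)-\mathbb E[\zeta G(h)]$ has sub-Gaussian norm at most $C\|h\|$. The summands are independent over $(j,l)$ and linear in $h$. The increments of the process therefore have sub-Gaussian norm at most $\Gamma'\|t-t'\|$, where $\Gamma'=C\Gamma\varepsilon/\sqrt B$.

Take a continuous version of the process. Dudley's tail bound [18, Thm. 8.1.6] states that, with probability at least $1-2e^{-p}$, its oscillation is at most

$$C\Gamma'\Big(\int_0^\infty\sqrt{\log\mathcal N(\delta)}\,d\delta+\sqrt p\cdot\mathrm{diam}\Big).$$

Here the covering numbers satisfy $\mathcal N(\delta)\le(C/\delta)^p$ for $\delta\le\mathrm{diam}\le C$. The claim follows. ∎

**Proof of Theorem 1.** Write $\phi(t)-y=\sum_{k\ge0}c_kt^k$, where $c_0=-y$. There are constants $\Lambda$ and $\rho<1$ with $|c_k|\le\Lambda\rho^{3k}$ for all $k$ and all $y\in Y$. In $\mathcal H=\bigoplus_{k\ge0}(\mathbb R^d)^{\otimes(k+1)}$, define

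$$\Phi(x,y)=\bigoplus_kc_k\rho^{-k}x^{\otimes(k+1)},\qquad J(\theta,u)=\bigoplus_k\rho^k\,\theta^{\otimes k}\otimes u.$$

Then $\|\Phi\|\le C$, and $J$ is bounded and $C$-Lipschitz on $\Theta^2$. If $\mu_j$ is the average of $\Phi$ over the data of client $j$, then

$$\langle\nabla F_j(\theta),u\rangle=\langle\mu_j,J(\theta,u)\rangle.$$

*The coarse approximation.* The average $\tilde\mu_j$ of $\Phi$ over $s$ independently drawn examples has $\mathbb E\|\mu_j-\tilde\mu_j\|^2\le C/s$. The client redraws until $e_j=\mu_j-\tilde\mu_j$ has norm at most $\varepsilon=C/\sqrt s$.

To use only $Csd$ bits, we replace examples by discrete atoms. Let $\mathcal U$ be a $(1-\rho)$-net of the unit sphere with at most $e^{Cd}$ points. Its convex hull contains $\rho\Theta$. An atom is drawn as follows.

1. Pick a uniform example $(x,y)$, and pick a degree $k$ with probability $(1-\rho)\rho^k$.
2. Independently draw $u_1,\dots,u_k\in\mathcal U$ with mean $\rho x$, and $u_{k+1}\in\mathcal U$ with mean $\rho x\,c_k/(\Lambda\rho^{3k})$.
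3. Output $\frac{\Lambda}{\rho(1-\rho)}u_1\otimes\dots\otimes u_{k+1}$.

The atom has mean $\mu_j$, constant norm, and expected description length at most $Cd$. By Markov's inequality, with probability at least $1/3$ an average $\tilde\mu_j$ of $s$ atoms has both error at most $C/\sqrt s$ and length at most $Csd$. The client redraws until both hold.

*The guides.* Take $sd$ checksum bits and define

$$\langle g_j(\theta),u\rangle=\langle\tilde\mu_j,J(\theta,u)\rangle+\hat e_j(J(\theta,u)).$$

Apply Lemma 2 to $h_j(\theta,u,w)=w_jJ(\theta,u)$, with $w$ in the unit ball of $\mathbb R^N$. Here $p=2d+N\le3d$. Taking the supremum over $w$ gives (3) with

$$\tau=\frac C{\sqrt s}\sqrt{\frac{3d}{sd}}\le\frac Cs.$$

Lemma 1 completes the proof. ∎

## Appendix B. The Upper Bound for General Links

We first check the range of $\alpha$. The matrix (4) has Frobenius norm at most $C$, so $\sigma_m\le C/\sqrt m$.

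Next, choose $r<1$ and a sign such that $\phi(\pm r^2)\ne0$. Let $a_1,\dots,a_m$ be orthogonal of length $r$, and let $\theta_k=\pm a_k$. Then

$$M=\phi(\pm r^2)I/m.\tag{5}$$

Hence $\frac12\le\alpha\le1$.

**Proof of Theorem 3(a).** Choose $b\in(a,1]$ with $b\ge\frac12$ and $\sigma_m=O(m^{-b})$. Fix $0<\epsilon<b-a$. We construct $Cs^{-b+\epsilon}$-incoherent guides from $Csd\log s$ bits. Replacing $s$ by $\lfloor cs/\log s\rfloor$ then proves the claim.

*A subspace for each client.* Drop the client index and put $v(\theta)=n^{-1/2}(\phi(\langle\theta,x_i\rangle))_i\in\mathbb R^n$. We claim that some subspace $E$ of dimension at most $2s$ satisfies

$$\operatorname{dist}(v(\theta),E)\le Cs^{1/2-b}\qquad\text{for all }\theta\in\Theta.\tag{6}$$

For $b=\frac12$, take $E=\{0\}$. Otherwise, let $S$ range over matrices with $0\preceq S\preceq I$ and $\operatorname{tr}S\le s$, and let $\nu$ range over distributions on $\Theta$. Approximating $\nu$ by empirical measures shows that the $k$-th eigenvalue of $\mathbb E_\nu vv^\top$ is at most $\sigma_k^2$. The minimax theorem gives

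$$\min_S\max_\theta v^\top(I-S)v=\max_\nu\min_S\mathbb E_\nu\, v^\top(I-S)v\le\sum_{k>s}\sigma_k^2\le Cs^{1-2b}.$$

Let $E$ be spanned by the eigenvectors of an optimal $S$ with eigenvalue at least $\frac12$. Then $\dim E\le2s$ and $\operatorname{dist}(v,E)^2\le2v^\top(I-S)v$. This proves (6).

We also need the derivatives of $v$. Put $q=\lceil1/\epsilon\rceil$ and $h=s^{-\epsilon}/q$. For $\theta,u\in\Theta$, the one-sided difference formula of order $q$ gives

$$\partial_{u-\theta}v(\theta)=h^{-1}\sum_{l=0}^qd_l\,v(\theta+lh(u-\theta))+O(h^q).$$

The coefficients $d_l$ depend only on $q$, and all the points lie in $\Theta$. Subtracting the same formula with $u=0$ shows that $\partial_uv(\theta)$ is within $Cs^{1/2-b+\epsilon}$ of $E$.

Add $\bar y=n^{-1/2}(y_i)_i$ to $E$. Then round each vector of an orthonormal basis of $E$ to an $s^{-2}$-net of the unit sphere, and redefine $E$ as the span of the rounded vectors. This increases the distances above by at most $C/s$. The subspace now has a description of $Csn\log s$ bits.

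*The deposit.* Let $P$ project onto $E$, and put $T=\sqrt s\,P+(I-P)$. Let $X$ be the matrix with rows $x_i/\sqrt n$, so that $\|X\|_F\le1$. The client deposits:

- the subspace $E$;
- a matrix $X_0$ with columns in $E$ and $\|PX-X_0\|_F\le s^{-1/2}$, chosen from a net at a cost of $Csd\log s$ bits;
- the labels, rounded to within $1/(s\sqrt N)$;
- $sd$ checksum bits for $e=T(X-X_0)$, which has Frobenius norm at most $\sqrt2$.

Since $n\le d/N$, the total is at most $Csd\log s$ bits.

Identify $\hat e_j$ with a matrix and put $Z_j=\hat e_j-e_j$. Let $Z$ be the $Nn\times d$ matrix obtained by stacking the $Z_j$. Apply Lemma 2 with $h_j=w_ju^\top$, where $(w_j)_j$ lies in the unit ball of $\mathbb R^{Nn}$ and $u\in\Theta$. With probability at least $1-2e^{-d}$,

$$\|Z\|\le C\sqrt{\frac{Nn+d}{sd}}\le\frac C{\sqrt s}.\tag{7}$$

*The guides.* The TEE forms $\tilde X=X_0+T^{-1}\hat e=X+T^{-1}Z_j$, with rows $\tilde x_i/\sqrt n$. Extend $\phi$ from $[-1,1]$ to a smooth compactly supported function. With the rounded labels $\tilde y_i$, set

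$$g_j(\theta)=\frac1n\sum_i\big(\phi(\langle\theta,\tilde x_i\rangle)-\tilde y_i\big)\tilde x_i.$$

Taylor expansion in $\tilde x_i-x_i$, together with $\|T^{-1}\|\le1$, gives

$$\begin{aligned}\langle u,g_j(\theta)-\nabla F_j(\theta)\rangle={}&\langle T^{-1}(v(\theta)-\bar y),Z_ju\rangle+\langle T^{-1}\partial_uv(\theta),Z_j\theta\rangle\\&+O\Big(\|Z_ju\|^2+\|Z_j\theta\|^2+\frac1{s\sqrt N}\Big).\end{aligned}$$

Every vector $v'$ satisfies $\|T^{-1}v'\|\le\|v'\|/\sqrt s+\operatorname{dist}(v',E)$. So the first argument of each inner product on the right has norm at most $Cs^{1/2-b+\epsilon}$.

Take the Euclidean norm over $j$. By (7), it is at most $Cs^{-b+\epsilon}+C/s$, which proves (3). Lemma 1 gives the bound on $\mathcal E(s)$. ∎

**Proof of Remark 1.** Take $T=I$ and $X_0=0$, so that (7) still holds. Let $g_j$ be the gradient on the examples $(\tilde x_i,y_i)$.

In a unit parameter direction $(U,u)$, replacing $x$ by $\tilde x$ changes the derivative of the loss by at most $C\|U(\tilde x-x)\|+C\|W(\tilde x-x)\|$, where $C$ depends on $\psi$. The error of guide $j$ in this direction is thus at most $C\|Z_jU^\top\|_F+C\|Z_jW^\top\|_F$. Its Euclidean norm over $j$ is at most $C\|Z\|\le C/\sqrt s$. The gradient bound of Lemma 1 uses only (2) and (3), so it applies. ∎

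## Appendix C. Lower Bounds

We draw the datasets at random and fix all coins of the scheme. A lower bound on the average excess loss for every value of the coins implies the same bound for some fixed datasets.

We use two elementary facts. First, let $\omega$ be a random vector in $\{\pm1\}^q$ and $\mathsf M$ a message. Subadditivity of the entropy $\mathsf H$ and Pinsker's inequality give

$$\mathbb E\|\mathbb E[\omega\mid\mathsf M]\|^2\le2\big(q\ln2-\mathsf H(\omega\mid\mathsf M)\big).\tag{8}$$

Second, for independent uniform signs $\xi_l$ and fixed vectors $v_l$, comparing second and fourth moments gives

$$\mathbb E\Big\|\sum_l\xi_lv_l\Big\|\ge\Big(\frac13\sum_l\|v_l\|^2\Big)^{1/2}.\tag{9}$$

**Lemma 3.** *Let $0<\eta<1$. Suppose that points $a_1,\dots,a_n,\theta_1,\dots,\theta_K\in\mathbb R^p$ of norm at most $1-\eta$ give a matrix (4) whose $m$-th singular value is at least $\sigma\ge C\eta/m$. If $d'=d-p\ge m\sqrt f$ and $1\le B\le c\eta^2md'$, then*

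$$\mathcal E(n',d,B)\ge c\eta^3\sigma\sqrt f/N$$

*for some $n'\le Cn$ that does not depend on $d$.*

*Proof.* The clients that will crash hide $m$ random vectors each in their features. The other clients decide which combination of these vectors matters. This combination is unknown to the crashing clients when they make their deposits.

*Normalization.* Let $p_l,q_l$ be the left and right singular vectors of $M$, with singular values $\lambda_l\ge\sigma$ for $l\le m$. Define

$$b_i=\sqrt{n/m}\,\big(\sigma p_l(i)/\lambda_l\big)_{l\le m},\qquad z(\vartheta)=\frac1n\sum_i\phi(\langle a_i,\vartheta\rangle)b_i,\qquad z_k=z(\theta_k).$$

Then $z_k=\sigma\sqrt{K/m}\,(q_l(k))_{l\le m}$, and so

$$\frac1n\sum_ib_ib_i^\top\preceq\frac Im,\qquad\frac1K\sum_kz_kz_k^\top=\frac{\sigma^2I}m.\tag{10}$$

Replace each $(a_i,b_i)$ by $t_i=\max\{1,\lceil\|b_i\|\rceil\}$ copies of $(a_i,b_i/t_i)$. This at most doubles $n$, and it preserves (10) with $\sigma$ reduced by a factor of at most two. We may thus assume $\|b_i\|\le1$.

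Draw $k$ with probability proportional to $\|z_k\|$. Put $\bar\sigma=\sigma^2/(K^{-1}\sum_k\|z_k\|)\ge\sigma$. By (10) and Cauchy–Schwarz, every fixed matrix $V$ satisfies

$$\mathbb E\|z_k\|=\bar\sigma,\qquad\mathbb E\|Vz_k\|\le\bar\sigma\|V\|_F/\sqrt m.\tag{11}$$

*The hidden matrices.* Let $f'=\min\{f,\lfloor N/2\rfloor\}\ge f/3$. Since $d'\ge m$, at least half of the $d'\times m$ matrices with entries $\pm1/\sqrt{d'}$ have operator norm at most an absolute constant $C_0$ [18, Thm. 4.4.5]. Draw $W_1,\dots,W_{f'}$ uniformly from these, independently of each other and of $k$. Put

$$U=\sum_jW_j,\qquad\mathbf W=[W_1\ \cdots\ W_{f'}].$$

The law of $W_j$ is invariant under sign changes of its columns. So (9) and (11) give

$$\mathbb E\|Uz_k\|\ge\bar\sigma\sqrt{f'/3}.\tag{12}$$

The conditioning at most doubles probabilities. Hence $\langle\beta,W_jv\rangle$ is centered with sub-Gaussian norm at most $C\|\beta\|\|v\|/\sqrt{d'}$. Independence and a union bound over $\frac14$-nets of the two unit spheres give

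$$\mathbb E\|\mathbf W\|^2\le C(1+f'm/d')\le C\sqrt{f'}.\tag{13}$$

*The datasets.* Put $\kappa=\eta^2/C_0$, and fix an integer $L$ with $(1+1/L)\phi([-1,1])\subset Y$. Let $\gamma=f'/(L(N-f'))\le1/L$.

- Each client $j\le f'$ holds the $n$ examples $((a_i,\kappa W_jb_i),0)$ and $(L-1)n$ examples $(0,0)$. These clients are silent during training.
- Every other client holds $L$ copies of the examples $((a_i,0),(1+\gamma)\phi(\langle a_i,\theta_k\rangle))$.

All features have norm at most $1-\eta+\eta^2\le1$, and all labels lie in $Y$.

Write a model as $(\vartheta,\beta)\in\mathbb R^p\times\mathbb R^{d'}$, and put $N'=(N-f')(1+\gamma)\ge f'$. Then

$$NF(\vartheta,\beta)=Q(\vartheta)+\frac1{Ln}\sum_{j\le f'}\sum_i\Big[A\big(\langle a_i,\vartheta\rangle+\kappa\langle\beta,W_jb_i\rangle\big)-A(\langle a_i,\vartheta\rangle)\Big],$$

where

$$Q(\vartheta)=\frac{N'}n\sum_i\big[A(\langle a_i,\vartheta\rangle)-\phi(\langle a_i,\theta_k\rangle)\langle a_i,\vartheta\rangle\big].$$

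*The loss of an arbitrary model.* Let $\Delta^2=\frac1n\sum_i(\phi(\langle a_i,\vartheta\rangle)-\phi(\langle a_i,\theta_k\rangle))^2$. Since $\phi$ is nondecreasing and $H$-Lipschitz,

$$Q(\vartheta)-Q(\theta_k)\ge N'\Delta^2/(2H).$$

By convexity, the second term of $NF$ is at least $\frac\kappa L\langle\beta,Uz(\vartheta)\rangle$. By (10), $\|z(\vartheta)-z_k\|\le\Delta/\sqrt m$. Minimize over $\Delta$ and use $\|U\|^2\le f'\|\mathbf W\|^2$. Every $(\vartheta,\beta)\in\Theta$ then satisfies

$$NF(\vartheta,\beta)-Q(\theta_k)\ge\frac\kappa L\langle\beta,Uz_k\rangle-\frac{H\kappa^2\|\mathbf W\|^2}{2Lm}.\tag{14}$$

*The optimal loss.* Take $\vartheta=\theta_k$, and take $\beta$ of length $\eta$ opposite to $Uz_k$. This model lies in $\Theta$. Smoothness and (10) give

$$N\min_\Theta F-Q(\theta_k)\le-\frac{\kappa\eta}L\|Uz_k\|+\frac{H\kappa^2\|\mathbf W\|^2}{2Lm}.\tag{15}$$

*What the server knows.* The output $(\hat\vartheta,\hat\beta)$ is a function of $k$ and of the deposits $\mathsf M_1,\dots,\mathsf M_{f'}$. Each $\mathsf M_j$ depends only on $W_j$.

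The matrices $\mathbb E[W_j\mid\mathsf M_j]$ are independent and centered. Also $\mathsf H(W_j\mid\mathsf M_j)\ge(md'-B-2)\ln2$. By (8), their sum $\bar U$ has $\mathbb E\|\bar U\|_F^2\le5f'B/d'$. So (11) gives

$$\mathbb E\langle\hat\beta,Uz_k\rangle=\mathbb E\langle\hat\beta,\bar Uz_k\rangle\ge-\bar\sigma\sqrt{\frac{5f'B}{md'}}.$$

Subtract (15) from (14), and use (12) and (13). The expected excess loss is at least

$$\frac{\kappa\sqrt{f'}}{LN}\left(\frac{\eta\bar\sigma}{\sqrt3}-\bar\sigma\sqrt{\frac{5B}{md'}}-\frac{C\eta^2}m\right).$$

The hypotheses on $B$ and $\sigma$ make the bracket at least $\eta\bar\sigma/4$. ∎

**Proof of Theorem 2(a).** Use the configuration (5), for which $p=n=m$ and $\sigma=c/m$. Choose a constant $\eta\le1-r$ small enough that $\sigma\ge C\eta/m$. Take $m=\lceil Cs\rceil$ with a large constant. If $d\ge2m\sqrt f$, then $d'\ge d/2\ge m\sqrt f$, and Lemma 3 applies with $B=sd$. ∎

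**Proof of Theorem 2(b).** Let $n=Ls$ for a large constant $L$, and fix a positive $y_0\in Y$. Give each of $f$ silent clients $n$ independent uniform features from $\{\pm d^{-1/2}\}^d$, all with label $y_0$. The other clients have zero features.

Let $V$ be the sum of all features and $\mathbf W$ the matrix with these features as columns. For large $d$ we have $\mathbb E\|\mathbf W\|^2\le C$. Since $0\le A(t)\le Ht^2/2$,

$$Nn\big(F(\hat\theta)-\min_\Theta F\big)\ge y_0\big(\|V\|-\langle\hat\theta,V\rangle\big)-\tfrac H2\|\mathbf W\|^2.$$

By (9), $\mathbb E\|V\|\ge\sqrt{fn/3}$.

Consider one silent client. The sum of its $s$ deposited features has expected squared norm at most $s\,\mathbb E\|\mathbf W\|^2\le Cs$. Its deposit, including the selected indices, has entropy at most $sd\ln2+o(d)$. By (8), the conditional means of its other $n-s$ features have total expected squared norm $o(1)$ as $d\to\infty$.

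The conditional means of the clients' feature sums are independent and centered. Hence $\mathbb E\langle\hat\theta,V\rangle\le C\sqrt{fs}$ for large $d$, with $C$ independent of $L$. The expected excess loss is at least

$$\frac{y_0\big(\sqrt{fLs/3}-C\sqrt{fs}\big)-C}{NLs}.$$

A large $L$ gives the claim. ∎

**Proof of Theorem 3(b).** If $\alpha=1$, use Theorem 2(a). Otherwise, fix $b$ with $\alpha<b<\min\{a,1\}$. For infinitely many $t$, some matrix (4) has $t$-th singular value at least $t^{-b}$. We must move its points away from the boundary of the ball.

Fix a small $\epsilon>0$, and put $\eta=t^{-\epsilon}$ and $q=\lceil2/\epsilon\rceil$. The $q$-th finite difference of $\phi$ gives, uniformly in $|x|\le1$,

$$\phi(x)=\sum_{l=1}^q(-1)^{l-1}\binom ql\phi\big((1-2l\eta)x\big)+O(t^{-2}).$$

The $l$-th term corresponds to scaling all points by $\sqrt{1-2l\eta}\le1-\eta$. Put $m=\lceil t/q\rceil$, so that $q(m-1)+1\le t$. By Weyl's inequality for singular values of sums, one of the scaled configurations has $m$-th singular value at least $\sigma=ct^{-b}$.

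For large $t$ we have $\sigma\ge C\eta/m$. Apply Lemma 3 with $s=\lfloor c\eta^2m\rfloor\asymp t^{1-2\epsilon}$ and let $d\to\infty$. This gives

$$\mathcal E(s)\ge c\,t^{-b-3\epsilon}\sqrt f/N.$$

Choose $\epsilon$ with $b+3\epsilon<a(1-2\epsilon)$. For large $t$, the bound exceeds $\sqrt f/(Ns^a)$. ∎

## Appendix D. The Exponent of Logistic Regression

**Proof of Theorem 4.** *Lower bounds on $\alpha$.* The matrix $[\langle a_i,\theta_k\rangle^l]/\sqrt{nK}$ is a product of two matrices of Frobenius norm at most one. Its nuclear norm is therefore at most one. Thus, if $|\phi(t)-\sum_lc_lt^l|\le\delta$ on $[-1,1]$, then

$$\sigma_{2m}\le\frac{\sum_l|c_l|}m+\frac\delta{\sqrt m}.\tag{16}$$

The poles of $\tanh(Dt/2)$ nearest to $0$ are $\pm i\pi/D$. For $D<\pi$, the Taylor series converges absolutely on $[-1,1]$, and (16) gives $\alpha=1$.

A real-analytic link is analytic and bounded in some ellipse with foci $\pm1$ and semi-axis sum $\varrho>1$. By Bernstein's theorem, its Chebyshev coefficients are $O(\varrho^{-l})$. The absolute values of the coefficients of the $l$-th Chebyshev polynomial sum to at most $3^l$. Truncation at degree $k$ thus gives $\delta\le C\varrho^{-k}$ and $\sum_l|c_l|\le C3^k$.

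Take $k=\lfloor\ln m/(2\ln(3\varrho))\rfloor$ in (16). This yields

$$\alpha\ge\frac12+\frac{\ln\varrho}{2\ln(3\varrho)}>\frac12.$$

For the logistic link we may take $\varrho=1+1/D$. When $D>\pi$, this gives $\alpha\ge\frac12+\frac1{4D}$.

*Upper bounds on $\alpha$.* Let both families in (4) be the cube $\{\pm q^{-1/2}\}^q$. The matrix is then a convolution, so its eigenvectors are the characters of the cube. The $\binom qk$ characters of degree $k$ share the eigenvalue

$$\lambda_k=\mathbb E\Big[\phi\Big(\frac{\xi_1+\dots+\xi_q}q\Big)\xi_1\cdots\xi_k\Big],$$

where the $\xi_l$ are independent uniform signs. Hence $\sigma_{\binom qk}\ge|\lambda_k|$.

Take $k$ and $q$ odd. The classical identity $\frac12\tanh\frac x2=\int_0^\infty\frac{\sin(x\omega)}{\sinh(\pi\omega)}\,d\omega$ gives

$$|\lambda_k|=\frac qD\left|\int_0^\infty\frac{\sin^kt\,\cos^{q-k}t}{\sinh(\pi qt/D)}\,dt\right|.$$

The numerator is nonnegative on $[0,\pi]$ and changes sign under $t\mapsto t+\pi$. The same shift multiplies the denominator by at least $e^{\pi^2q/D}$. Bounding the alternating series by its first two terms, we get for large $q$

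$$|\lambda_k|\ge\int_0^{\pi/2}\sin^kt\,\cos^{q-k}t\;e^{-\pi qt/D}\,dt.$$

Let $q\to\infty$ with $k/q\to\gamma\in(0,1)$. Then $q^{-1}\ln\binom qk\to h(\gamma)$, the binary entropy in nats. Restrict the integral to a small neighborhood of any $t\in(0,\pi/2)$. We obtain

$$\alpha\le\frac{-\gamma\ln\sin t-(1-\gamma)\ln\cos t+\pi t/D}{h(\gamma)}.$$

The choice $\gamma=\frac12$, $t=\frac\pi4$ gives $\alpha\le\frac12+\frac{\pi^2}{4D\ln2}\le\frac12+\frac4D$.

Finally, take $t=\gamma D/\pi$ with $\gamma$ small. The numerator equals $h(\gamma)-\gamma\ln(D/\pi)+O(\gamma^2)$. If $D>\pi$, this is less than $h(\gamma)$, and so $\alpha<1$. ∎
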